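\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathrm{S}^1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Op}{\mathrm{Op}_h}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\supp}{\operatorname{supp}}
\allowdisplaybreaks

\title{Minimax optimal estimation in the stochastic inverse problem for the attenuated Radon transform with unknown attenuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

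\begin{abstract}
We study the estimation of a planar source $f$ and an unknown attenuation $a$ from $n$ noisy values of the attenuated Radon transform of $f$ and $m\le n$ noisy values of the Radon transform of $a$. The functions $f$ and $a$ range over Sobolev balls of orders $\beta$ and $\gamma$, where $\gamma\ge\beta>6$. The error is measured on an interior compact set, over which a generic non-degeneracy condition is imposed. We prove that the minimax mean integrated squared error for $a$ has order $(mn)^{-\gamma/(2\gamma+3)}+m^{-\gamma/(\gamma+1)}$, and that for $f$ one has to add $n^{-2\beta/(2\beta+3)}$. The attenuation need not be small. We also treat $m=0$, for large $\beta$ and for small perturbations of a smooth pair, supported in a set that satisfies Stefanov's non-trapping and injectivity conditions and on which the source is positive. The rates are then $n^{-\gamma/(\gamma+2)}$ for $a$ and $n^{-\gamma/(\gamma+2)}+n^{-2\beta/(2\beta+3)}$ for $f$.
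\end{abstract}

\section{Introduction}
The attenuated Radon transform of a compactly supported source $f$ in $\R^2$, with compactly supported attenuation $a$, is
\begin{equation}\label{art}
T_af(\theta,s)=\int\limits_{x\cdot\theta=s}w_a(x,\theta)f(x)\,dx,\qquad
w_a(x,\theta)=\exp\Big(-\int_0^\infty a(x+t\theta^\perp)\,dt\Big).
\end{equation}
Here $s\in\R$, $\theta=(\cos\vartheta,\sin\vartheta)$ and $\theta^\perp=(-\sin\vartheta,\cos\vartheta)$. For $a=0$ this is the Radon transform $R$. If $a$ is constant on a convex set containing $\supp f$, it is the exponential Radon transform up to a factor determined by $a$. It models the emission data of SPECT (single photon emission computed tomography). In that application $a$ is not known. It is either measured by a second, noisy, transmission scan, which samples $Ra$ and exposes the patient to more radiation, or it is inferred from the emission data. We ask how much accuracy this ignorance costs.

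For known attenuation, inversion formulas are due to Tretiak and Metz \cite{TM} in the exponential case, and to Arbuzov, Bukhgeim and Kazantsev \cite{ABK}, Novikov \cite{Nov} and Natterer \cite{Nat01} in general. The recovery of both $a$ and $f$ from $T_af$ is called the identification problem. Hertle \cite{Her} and Solmon \cite{Sol} treated constant attenuation. For piecewise constant attenuation see Holman and Richardson \cite{HR} and the recent article \cite{HHHJR}. The deterministic work closest to ours is that of Stefanov \cite{Ste}. He showed that the linearized problem is never elliptic and identified its Hamiltonian. He proved local uniqueness and H\"older stability under non-trapping and injectivity conditions, and non-uniqueness for radial pairs.

On the statistical side, minimax rates for the Radon transform go back to Johnstone and Silverman \cite{JS} and to Korostel\"ev and Tsybakov \cite{KT}. Abhishek \cite{Abh} obtained the rate $n^{-2\beta/(2\beta+3)}$ for the mean integrated squared error (MISE) in the case of the exponential Radon transform, and Abhishek and Arya \cite{AA} studied adaptation. Monard, Nickl and Paternain \cite{MNP} studied Bayesian inference for attenuated X-ray transforms. All of these take the attenuation as given, while Magra and van der Vaart \cite{MV} allow the operator to depend on a finite-dimensional parameter. There is also a general theory of inverse problems with a noisy operator, see e.g.\ \cite{HoR,JoS,Tra}. Its rates are typically the larger of two terms, each governed by one of the two noise levels. Joint reconstruction from emission and transmission scans, and the division of time between them, were studied for discretized PET by Erdo\u{g}an and Fessler \cite{EF98,EF00}. We know of no earlier minimax rate for \eqref{art} with a non-parametric unknown attenuation.

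We add $m\le n$ transmission observations to the regression model of \cite{Abh} and determine the minimax MISE on a compact set $K$ inside the unit disc. The source and the attenuation lie in Sobolev balls of arbitrary radius and of orders $\beta$ and $\gamma$, with $\gamma\ge\beta>6$. They are subject to a generic non-degeneracy condition over $K$. Put
\begin{equation}\label{rate}
\Psi_{m,n}^2=(mn)^{-\frac{\gamma}{2\gamma+3}}+m^{-\frac{\gamma}{\gamma+1}},\qquad m_*=n^{\frac{\gamma+1}{\gamma+2}}.
\end{equation}
We prove that the optimal rate is $\Psi^2_{m,n}$ for $a$ and $n^{-2\beta/(2\beta+3)}+\Psi^2_{m,n}$ for $f$. The first term of $\Psi^2_{m,n}$ is the larger one when $m\ge m_*$. In that range the two scans together estimate $a$ as well as a transmission scan of size $\sqrt{mn}$ would. Estimating $a$ from the transmission scan alone therefore loses a power of $n/m$.

Below $m_*$ the local rate depends on the geometry. Near radial pairs it is still given by \eqref{rate}. For small perturbations supported in a set satisfying Stefanov's conditions, and for large $\beta$, the emission data replace $m_*$ transmission observations, and $\Psi^2_{m,n}$ becomes $n^{-\gamma/(\gamma+2)}$ even when $m=0$. In that setting emission data alone give the known-attenuation rate for $f$ exactly when $\gamma\ge4\beta/3$. Corollary \ref{main} has the precise statements.

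The geometric mean has a simple heuristic explanation. Let $W(x,\theta)$ be the difference between the photon fluxes through $x$ in the directions $\pm\theta^\perp$. Once $f$ is eliminated, the information about an oscillation of $a$ at $(x,\theta)$ is proportional to $m+nW^2$. The function $W$ is odd in $\theta$, so it has zeros over every point, and $\int(m+nW^2)^{-1}dW=\pi(mn)^{-1/2}$. Our main task is to justify this count for the nonlinear problem, down to the limit set by the uncertainty principle.

Section 2 fixes the model. Section 3 contains the estimates for noiseless data. The estimator is constructed in section 4, and section 5 proves the upper bounds and then the matching lower bounds.

\section{Mathematical set-up and definitions}
Let $B$ be the open unit disc, and fix a compact set $K\subset B$ with non-empty interior. We write $\|\cdot\|_s$ for the norm of $H^s(\R^2)$ and $H^s_S$ for its real elements supported in $S$. The cylinder $Z=\Sph\times[-1,1]$ carries the uniform probability measure, with $L^2$ norm $\|\cdot\|_Z$. For a weight $b(x,\theta)$ let $R_bv(\theta,s)=\int_{x\cdot\theta=s}b(x,\theta)v(x)\,dx$, so that $T_a=R_{w_a}$. Put $X=\theta^\perp\cdot\nabla_x$, and note that $Xw_a=aw_a$.

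\begin{definition}
The flux $u(x,\theta)$ of a pair $(a,f)$ is the solution of $(X+a)u=f$ that vanishes for $x\cdot\theta^\perp<-1$. We put
$$W(x,\theta)=u(x,\theta)-u(x,-\theta).$$
The pair is non-degenerate if $W$ and its differential $dW$ in $(x,\theta)$ have no common zero in $K\times\Sph$.
\end{definition}

\noindent Up to a non-vanishing factor, $W$ is the Hamiltonian of \cite{Ste}. Fix $\gamma\ge\beta>6$ and $L,c>0$. We denote by $\cF$ the class of pairs $(a,f)$ satisfying the next two assumptions.\\
\textbf{Assumption 1 (A1):} $a\in H^\gamma_{\bar B}$, $f\in H^\beta_{\bar B}$, $\|a\|_\gamma\le L$ and $\|f\|_\beta\le L$.\\
\textbf{Assumption 2 (A2):} $|W|+|dW|\ge c$ on $K\times\Sph$.

Some condition like A2 is needed, since for $f=0$ the emission data say nothing about $a$. It is a mild one.

\begin{proposition}\label{generic}
For every $a\in H^\gamma_{\bar B}$, the set of $f$ for which $(a,f)$ is non-degenerate is open and dense in $H^\beta_{\bar B}$. If $f>0$ on $K$, then $(0,f)$ is non-degenerate.
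\end{proposition}
\begin{proof}
Since $H^\beta\subset C^5$, the linear map $f\mapsto W_f$ is continuous into $C^5(\bar B\times\Sph)$. This gives openness. For each $(x,\theta)\in K\times\Sph$, a bump function placed on the line just behind $x$ has $W(x,\theta)\ne0$. By compactness there are $f_1,\dots,f_J\in C_c^\infty(B)$ such that the $W_{f_j}$ have no common zero near $K\times\Sph$. Hence $(x,\theta,t)\mapsto W_f+\sum t_jW_{f_j}$ is a $C^5$ submersion there. By the parametric form of Sard's theorem, $(a,f+\sum t_jf_j)$ is non-degenerate for almost every $t\in\R^J$. Finally, $XW=2f$ when $a=0$.
\end{proof}

The data consist of an emission sample and a transmission sample,
\begin{equation}\label{model}
Y_i=T_af(z_i)+\epsilon_i\quad(1\le i\le n),\qquad Y_j'=Ra(z_j')+\epsilon'_j\quad(1\le j\le m).
\end{equation}
The design points $z_i,z'_j$ are uniform on $Z$. The errors have a common law with mean zero and finite fourth moment. All these variables are independent.

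\begin{definition}
For a class $\mathcal G$ of pairs, the minimax MISE for the source is
$$r^f_{m,n}(\mathcal G)=\inf_{\hat f}\sup_{(a,f)\in\mathcal G}\E\|\hat f-f\|^2_{L^2(K)},$$
where the infimum is over all estimators based on \eqref{model}. The risk $r^a_{m,n}(\mathcal G)$ for the attenuation is defined in the same way.
\end{definition}

\begin{definition}
A reference pair is a non-degenerate pair $(a_0,f_0)$ of $C^\infty$ functions supported in $\bar B$, with $f_0\ge0$ everywhere and $f_0>0$ on $K$. For $S=K$ or $S=\bar B$, its neighbourhoods are
$$\cU_S(\delta)=\{(a_0+\alpha,f_0+\phi):\ \alpha\in H^\gamma_S,\ \phi\in H^\beta_S,\ \|\alpha\|_\gamma\le\delta,\ \|\phi\|_\beta\le\delta\}.$$
\end{definition}

\noindent For small $\delta$ these lie in a class $\cF$ with suitable $L$ and $c$. Objects belonging to the reference pair carry the subscript $0$.

The fluxes of two pairs satisfy $(X+a)(u-u')=(f-f')-u'(a-a')$. Multiplying by $w_a$ and integrating along lines gives the identity \cite[(5.3)]{Ste}
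\begin{equation}\label{diff}
T_af-T_{a'}f'=R_{w_a}(f-f')-R_{w_au'}(a-a').
\end{equation}
Thus the linearization at $(a,f)$, applied to $g=(\alpha,\phi)$, is
$$\cL g=R_{w_a}\phi-R_{w_au}\alpha .$$

\begin{definition}\label{stef}
A reference pair satisfies Stefanov's conditions if
\begin{enumerate}
\item no complete null bicharacteristic of $p_0=|\xi|W_0(x,\xi/|\xi|)$ lies over $K$, and
\item $\cL_0$ is injective on pairs of distributions supported in $K$.
\end{enumerate}
\end{definition}

\noindent These conditions are used only when the transmission scan is small or absent. By \cite[Theorem 4.2]{Ste}, the first implies the second if $w_{a_0}$ and $u_0$ are analytic near $K\times\Sph$. For example, take $a_0=0$ and $f_0=\exp(-1/(1-|x|^2))$ in $B$. Then $u_0$ is analytic in $B\times\Sph$, and $W_0$ is a positive multiple of $x\cdot\theta^\perp$, so the null bicharacteristics project to circles about the origin. Both conditions then hold if $K$ misses one radius of $B$, origin included.

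Constants in $\lesssim$ and $\asymp$ may depend on $\beta,\gamma,L,c,K$, the error law, fixed cutoffs, and the reference pair and $\delta$ where these occur. They never depend on $m$, $n$ or the member of the class.

\section{Estimates in the deterministic setting}
In this section $(a,f)$ satisfies A1 and $w=w_a$. Then $w^{\pm1}$, $u$ and $W$ are uniformly bounded in $C^5$ on bounded sets. Norms of weights are taken over $\{|x|\le3\}\times\Sph$.

\begin{lemma}\label{basic}
For $v\in H^0_{\bar B}$ we have $\|R_bv\|_Z\lesssim\|b\|_{C^3}\|v\|_{-1/2}$ and $\|v\|_{-1/2}\lesssim\|T_av\|_Z$. In particular, for $g=(\alpha,\phi)\in(H^0_{\bar B})^2$,
\begin{equation}\label{philow}
\|\phi\|_{-1/2}\lesssim\|\cL g\|_Z+\|\alpha\|_{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
For functions supported in a fixed disc, $\|Rv\|_{L^2(\Sph\times\R)}\asymp\|v\|_{-1/2}$ \cite[Theorem II.5.1]{NatB}. Write $b=\sum_jb_j(x)e^{ij\vartheta}$. Then $R_bv=\sum e^{ij\vartheta}R(b_jv)$ and $\|b_j\|_{C^1}\lesssim\langle j\rangle^{-2}\|b\|_{C^3}$. Since $C^1$ functions multiply $H^{-1/2}$, the first bound follows, also for supports in $|x|\le2$.

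For $v\in C_c^\infty(B)$, Novikov's formula \cite{Nov}, in the form of \cite{Nat01}, states that
$$v(x)=\frac1{4\pi}\operatorname{Re}\operatorname{div}\int_{\Sph}\frac{\theta}{w(x,\theta)}\,\big(e^{-k}\mathsf He^{k}T_av\big)(\theta,x\cdot\theta)\,d\theta .$$
Here $\mathsf H$ is the Hilbert transform in $s$, and $k=\frac12(I+i\mathsf H)Ra$ is uniformly bounded. Pair the formula with $\chi v'$, where $v'$ is a test function and $\chi\in C_c^\infty(|x|<2)$ equals $1$ on $\bar B$. The first bound gives
$$|\langle v,v'\rangle|\lesssim\|T_av\|_Z\|\nabla(\chi v')\|_{-1/2}\lesssim\|T_av\|_Z\|v'\|_{1/2}.$$
The second bound follows by duality and density.
\end{proof}

Let $Q_b$ be the operator defined by
\begin{equation}\label{slice}
\widehat{Q_bv}(\sigma\theta)=\int e^{-i\sigma x\cdot\theta}b(x,\theta)v(x)\,dx=\int e^{-i\sigma s}R_bv(\theta,s)\,ds,\qquad\sigma>0.
\end{equation}
Then $Q_bv=\sum_jU^j(b_jv)$, where $U$ is the unitary Fourier multiplier $(\xi_1+i\xi_2)/|\xi|$. For an integer $k\ge0$ and $\lambda\ge1$, put $\|v\|_{k,\lambda}=\|v\|_0+\lambda^{-k}\|v\|_k$. By Leibniz' rule, for $v$ supported in $\bar B$,
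\begin{equation}\label{Qbound}
\|Q_bv\|_{k,\lambda}\lesssim\max_{|\iota|\le k,\ j\le2}\lambda^{-|\iota|}\|\partial_x^\iota\partial_\vartheta^jb\|_\infty\ \|v\|_{k,\lambda}.
\end{equation}

We next need a semiclassical calculus for symbols with few derivatives. For $0<h\le1$ and $D=-i\nabla$, define
$$\widehat{\Op(p)v}(\xi)=\int e^{-ix\cdot\xi}p(x,h\xi)v(x)\,dx .$$
Thus $\Op(\chi(x)\psi(\xi))=\psi(hD)\chi$. Functions of $(x,\theta)$ are regarded as symbols by setting $\theta=\xi/|\xi|$.

\begin{lemma}\label{calc}
Let $p,q$ be bounded in $C^4(\R^4)$ and vanish for $x$ outside a fixed disc.
\begin{enumerate}
\item[(i)] On $L^2$ we have $\Op(p)=O(1)$ and $\Op(p)\Op(q)-\Op(pq)=O(h)$.
\item[(ii)] If $p$ also vanishes for $\xi$ outside a fixed disc, this difference is $O(h^{1/2})$ from $H^{-1/2}$ to $L^2$.
\item[(iii)] If $p$ is real and bounded in $C^5$, then $\Op(p)-\Op(p)^*=O(h)$ on $L^2$.
\end{enumerate}
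\end{lemma}
\begin{proof}
Write $p=\int p_\eta(\xi)e^{ix\cdot\eta}d\eta$. Then $|p_\eta|\lesssim\langle\eta\rangle^{-4}$, $|\nabla p_\eta|\lesssim\langle\eta\rangle^{-3}$ and $\Op(p)=\int p_\eta(hD)e^{ix\cdot\eta}d\eta$. The difference in (i) equals
$$\iint p_\eta(hD)\big[q_{\eta'}(hD-h\eta)-q_{\eta'}(hD)\big]e^{ix\cdot(\eta+\eta')}\,d\eta\,d\eta',$$
and the multiplier is $O(h\langle\eta\rangle^{-3}\langle\eta'\rangle^{-3})$. This proves (i). In case (ii) the integrand sees only input frequencies of size $\lesssim\langle\eta\rangle\langle\eta'\rangle/h$. Its norm from $H^{-1/2}$ to $L^2$ is therefore $O(h^{1/2}\langle\eta\rangle^{-5/2}\langle\eta'\rangle^{-5/2})$, which is integrable. In (iii) the difference is $\int[p_\eta(hD)-p_\eta(hD-h\eta)]e^{ix\cdot\eta}d\eta$, and now $|\nabla p_\eta|\lesssim\langle\eta\rangle^{-4}$.
\end{proof}

As in \cite{Ste}, we eliminate the source by comparing the two orientations of each line. Write $u_\pm(x,\xi)=u(x,\pm\xi/|\xi|)$, and define $w_\pm$ likewise.

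\begin{lemma}\label{elim}
Let $p\in C^4$ be supported in a fixed compact subset of $\R^2\times(\R^2\setminus0)$. For $g=(\alpha,\phi)\in(H^0_{\bar B})^2$,
$$\|\Op(p)\phi-\Op(pu_\pm)\alpha\|_0+\|\Op(pW)\alpha\|_0\lesssim\|p\|_{C^4}\big(h^{-1/2}\|\cL g\|_Z+h^{1/2}\|\alpha\|_{-1/2}\big).$$
\end{lemma}
\begin{proof}
The Fourier transform of $\cL g$ in $s$, at $\theta=\pm\xi/|\xi|$ and frequency $\pm|\xi|$, is $\int e^{-ix\cdot\xi}w_\pm(\phi-u_\pm\alpha)\,dx$. Choose a cutoff $q=\chi(x)\psi(\xi)$ equal to $1$ on $\supp p$, with $\chi=1$ on $\bar B$ and $\psi=0$ near $0$. Plancherel's theorem in polar coordinates gives
$$\|\Op(qw_\pm)\phi-\Op(qw_\pm u_\pm)\alpha\|_0\lesssim h^{-1/2}\|\cL g\|_Z.$$
Apply $\Op(p/w_\pm)$ and use Lemma \ref{calc}(ii) and \eqref{philow}. This bounds the first term for both signs. Subtracting the two expressions bounds the second.
\end{proof}

The next lemma is the source of the geometric mean. Its energy estimate is adapted from the proof of \cite[Theorem 4]{KTZ}.

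\begin{lemma}\label{hs}
Let $\chi\in C_c^\infty(B)$ and $\psi\in C_c^\infty(\R^2\setminus0)$ be real, with $|W|+|dW|\ge c/2$ on $\supp\chi\times\Sph$. Let $P$ be a linear map from a Hilbert space to $L^2(\R^2)$. Suppose that $A_1\ge hA_0$ and
$$\|P\|\le A_0,\qquad\|\Op(pW)P\|\le A_1\|p\|_{C^4}$$
for all $p$ supported in $\supp\chi\times\supp\psi$. Then the Hilbert--Schmidt norm satisfies
$$\|\chi\psi(hD)P\|_{\HS}^2\lesssim h^{-2}A_0A_1.$$
\end{lemma}
\begin{proof}
The commutator $[\chi,\psi(hD)]$ has kernel $(\chi(x)-\chi(y))h^{-2}\check\psi((x-y)/h)$, so its Hilbert--Schmidt norm is $O(1)$. Since $A_0^2\le h^{-2}A_0A_1$, we may reorder smooth cutoffs in the conclusion.

By partitions of unity in $x$ and $\xi$, we may assume that $q=\chi\psi$ has small support. By the implicit function theorem, one of the following then holds near $\supp q$, with uniform bounds:
\begin{enumerate}
\item[(a)] $|W|\gtrsim1$;
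\item[(b)] $W=e\cdot(\zeta-b)$, where $\zeta$ is one of $x_1,x_2,\xi_1,\xi_2$, $b$ is a real compactly supported $C^5$ function of the other three variables, and $e^{\pm1}\in C^4$.
\end{enumerate}
Put $v=\Op(q)Pg$ with $\|g\|\le1$. It suffices to show that
\begin{equation}\label{sup}
\|v\|_\infty^2\lesssim h^{-2}A_0A_1.
\end{equation}
Indeed, \eqref{sup} gives $\sum_i|\Op(q)Pg_i(x)|^2\lesssim h^{-2}A_0A_1$ for every $x$ and every orthonormal basis $(g_i)$. We then integrate against the square of a cutoff equal to $1$ on $\supp\chi$, and reorder.

In case (a), the choice $p=q/W$ gives $\|v\|_0\lesssim\min(A_0,A_1)$. The spectrum of $v$ lies in $|\xi|\lesssim1/h$, so Bernstein's inequality gives \eqref{sup}.

In case (b), the choice $p=q/e$ gives
\begin{equation}\label{fact}
\|\Op(q\cdot(\zeta-b))P\|\lesssim A_1.
\end{equation}
From now on we use only \eqref{fact} and $\|P\|\le A_0$. For real $p$, the unitary semiclassical Fourier transform $F_h$ conjugates $\Op(p)$ to $\Op(p')^*$, where $p'(x,\xi)=p(-\xi,x)$. By Lemma \ref{calc}(iii), replacing $P$ by $F_hP$ thus exchanges the roles of $x$ and $\xi$ in \eqref{fact}. It does the same in the conclusion of the lemma. We may therefore assume that $\zeta=\xi_1$.

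Now $hD_1\Op(q)=\Op(\xi_1q)$, so \eqref{fact} and Lemma \ref{calc}(i) give $\|(hD_1-\Op(b))v\|_0\lesssim A_1$. Let $v_t=1_{\{x_1<t\}}v$. The operator $\Op(b)$ commutes with this indicator, because $b$ does not depend on $\xi_1$. Hence, by Lemma \ref{calc}(iii),
$$\int|v(t,x_2)|^2dx_2=2\operatorname{Re}\langle\partial_1v,v_t\rangle=\frac2h\operatorname{Re}\langle i\Op(b)v_t,v_t\rangle+O\Big(\frac{A_0A_1}h\Big)\lesssim\frac{A_0A_1}h.$$
Bernstein's inequality in $x_2$ alone gives \eqref{sup}.
\end{proof}

The last lemma is needed only under Stefanov's conditions. It is a version of \cite[Theorems 4.1 and 4.3]{Ste} at a negative Sobolev index.

\begin{lemma}\label{nontrap}
There is an absolute constant $k_0$ with the following property. If $(a_0,f_0)$ satisfies Stefanov's conditions, then
$$\|g\|_{-3/2}\lesssim\|\cL g\|_Z,\qquad g\in(H^0_K)^2,$$
uniformly for $(a,f)$ in a $C^{k_0}$ neighbourhood of $(a_0,f_0)$.
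\end{lemma}
\begin{proof}
By approximation we may take $(a,f)$ smooth. We use the classical calculus at fixed orders, so all constants involve only an absolute number of derivatives.

As in Lemma \ref{elim}, $\|\mathcal Mg\|_{-1/2}\lesssim\|\cL g\|_Z$ for an operator $\mathcal M$ of order zero whose principal symbol near $K$ is the matrix with rows $(-w_\pm u_\pm,\,w_\pm)$. Its determinant is $-w_+w_-W$. Compose $\mathcal M$ with a quantization of $-|\xi|/(w_+w_-)$ times the adjugate matrix. This yields a first order system $\mathcal P$ with scalar principal symbol $p=|\xi|W$ near $K$, and $\|\mathcal Pg\|_{-3/2}\lesssim\|\cL g\|_Z$.

The Hamilton field $H_{p_0}$ descends to $\R^2\times\Sph$. There is a smooth real $G(x,\theta)$ with $H_{p_0}G>0$ on $\Sigma=\{W_0=0\}\cap(K\times\Sph)$. Otherwise, as in \cite{Sul}, the Hahn--Banach theorem would give a probability measure on $\Sigma$ annihilating every $H_{p_0}G$. Such a measure is invariant under the flow, so its support consists of complete orbits over $K$, contrary to Definition \ref{stef}.

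Let $\Gamma$ be a scalar self-adjoint operator with principal symbol $|\xi|^{-3}e^{tG}$ near $K$. The operator
$$i(\mathcal P^*\Gamma-\Gamma\mathcal P)+t'\,\mathcal P^*\langle D\rangle^{-5}\mathcal P$$
has order $-3$ near $K$. Its principal symbol there is $|\xi|^{-3}\big(e^{tG}(tH_pG+O(1))+t'W^2\big)$, where the Hermitian matrix $O(1)$ does not depend on $t$ or $t'$. Choose $t$, and then $t'$, so large that this symbol is positive definite over $K$ for the reference pair. It stays so for nearby pairs. G\aa rding's inequality gives
$$\|g\|^2_{-3/2}\lesssim\|\mathcal Pg\|_{-3/2}\|g\|_{-3/2}+\|\mathcal Pg\|_{-5/2}^2+\|g\|_{-2}^2,$$
and so $\|g\|_{-3/2}\lesssim\|\cL g\|_Z+\|g\|_{-2}$.

If the lemma were false, there would be pairs tending to $(a_0,f_0)$ in $C^{k_0}$ and $g_j$ with $\|g_j\|_{-3/2}=1$ and $\cL_jg_j\to0$. A subsequence of $g_j$ converges in $H^{-2}$ to some $g$ supported in $K$, and $g\neq0$ by the last estimate. Testing against smooth functions shows that $\cL_0g=0$, which contradicts injectivity.
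\end{proof}

\section{A one-step estimator for the class $\cF$}
Following Le Cam's one-step principle, we compute a rough estimator from half of the data and correct it linearly with the other half. To simplify notation we suppose that each half has the sizes $m,n$ of \eqref{model}. This affects only constants. Two cases are treated together.\\
\textbf{Case I:} The class is $\cF$ and $1\le m\le n\le m^{5/4}$. Put $S=\bar B$ and $M=m$.\\
\textbf{Case II:} The class is $\cU_K(\delta)$ with $\delta$ small, Stefanov's conditions hold, $m=0$, and $\beta\ge\beta_0:=\max(9,k_0+2)$. Put $S=K$ and $M=m_*$.

\medskip\noindent\textbf{The pilot.} The functions $T_af$ and $Ra$ are bounded in $C^5$ and vanish for $|s|\ge1$. They are therefore bounded in $C^5$ on $Z$, viewed as a torus. From a sample of size $k$, estimate such a function by its empirical Fourier series, cut off at frequency $J=k^{1/12}$. The bias is $O(J^{-5})$ in $L^2$. The stochastic part is an average of $k$ independent centred $L^2$-valued variables, whose norms have fourth moment $O(J^4)$. So the fourth moment of the $L^2$ error is $O(J^{-20}+J^4k^{-2})=O(k^{-5/3})$, and the third moment is $O(k^{-5/4})$.

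The image of the class under $(a,f)\mapsto(T_af,Ra)$ is totally bounded in $L^2(Z)^2$. Fix a finite subset of the class whose image is $1/n$-dense in it. Let $(\tilde a,\tilde f)$ be the member of this subset whose image is closest to the two estimated functions. In Case II the component $Ra$ is omitted throughout.

From now on $\tilde w,\tilde u,\tilde W$ and $\cL$ belong to the pilot, and $g_\circ=(\alpha_\circ,\phi_\circ)=(a-\tilde a,f-\tilde f)$.

\begin{lemma}\label{pilot}
The remainder $\varrho=T_af-T_{\tilde a}\tilde f-\cL g_\circ$ satisfies $\E\|\varrho\|_Z^2\lesssim1/n$.
\end{lemma}
\begin{proof}
Exchanging the two pairs in \eqref{diff} gives
\begin{equation}\label{diff2}
T_af-T_{\tilde a}\tilde f=R_{\tilde w}\phi_\circ-R_{\tilde wu}\alpha_\circ .
\end{equation}
Thus $\varrho=R_{\tilde w(\tilde u-u)}\alpha_\circ$. The transport equation gives $|u-\tilde u|\lesssim\|g_\circ\|_\infty\lesssim\|g_\circ\|_2$. Hence $\|\varrho\|_Z\lesssim\|g_\circ\|_2\|g_\circ\|_0$.

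In Case I let $\Delta=\|T_af-T_{\tilde a}\tilde f\|_Z+\|R\alpha_\circ\|_Z$. By the triangle inequality, $\E\Delta^3\lesssim m^{-5/4}\le1/n$. Lemma \ref{basic} and \eqref{diff2} give $\|g_\circ\|_{-1/2}\lesssim\Delta$. Interpolation between $H^{-1/2}$ and $H^6$ gives $\|\varrho\|_Z\lesssim\Delta^{20/13}\lesssim\Delta^{3/2}$, since $\Delta$ is bounded.

In Case II let $\Delta=\|T_af-T_{\tilde a}\tilde f\|_Z$, so that $\E\Delta^3\lesssim n^{-5/4}$. By Lemma \ref{nontrap}, $\|g_\circ\|_{-3/2}\lesssim\Delta+\|\varrho\|_Z$. By interpolation,
$$\|\varrho\|_Z\lesssim\|g_\circ\|_{-3/2}^{3/2}\|g_\circ\|_{17/2}^{1/2}\lesssim\delta\|g_\circ\|_{-3/2}.$$
The constants in these two estimates do not depend on small $\delta$. So $\|g_\circ\|_{-3/2}\lesssim\Delta$, and again $\|\varrho\|_Z\lesssim\Delta^{3/2}$.
\end{proof}

\noindent\textbf{The correction.} Let $\lambda_1$ be a power of $2$ with $\lambda_1\asymp n^{1/(2\beta+3)}$, and put
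$$\lambda=\min\big\{(Mn)^{\frac1{4\gamma+6}},\,M^{\frac1{2\gamma+2}}\big\},\qquad\kappa=M\lambda^{-2\gamma-1}.$$
Since $M\le n$ and $\beta\le\gamma$, we have
\begin{equation}\label{tune}
\lambda^{-2\gamma}\asymp\Psi^2_{M,n},\quad (Mn)^{-1/2}\le\lambda^{-2\gamma-3},\quad M^{-1}\le\lambda^{-2\gamma-2},\quad1\le\kappa\le\lambda^2\lesssim\lambda_1^2.
\end{equation}
Let $\cH$ be the space $H^\gamma_S\times H^\beta_S$ with the Hilbert norm
$$\|g\|_\cH^2=m\|R\alpha\|_Z^2+n\|\cL g\|_Z^2+\kappa\big(\|\alpha\|_\gamma^2+\|\phi\|_\beta^2\big).$$
The second half of the data defines a bounded linear functional on $\cH$,
$$\Lambda(g)=\sum_{j=1}^m\big(Y'_j-R\tilde a(z_j')\big)R\alpha(z'_j)+\sum_{i=1}^n\big(Y_i-T_{\tilde a}\tilde f(z_i)\big)\cL g(z_i).$$
Let $\hat g=(\hat\alpha,\hat\phi)\in\cH$ represent it, so that $\langle\hat g,g\rangle_\cH=\Lambda(g)$ for all $g$.

By A2 and the uniform $C^5$ bounds, $|W|+|dW|\ge c/2$ over a fixed neighbourhood of $K$ in $B$, for every member of the class. Choose real cutoffs $\chi,\chi_1$ supported there, with $\chi=1$ on $K$ and $\chi_1=1$ on $\supp\chi$. Let $\psi_0$ be a smooth radial cutoff, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$, and let $\Pi=\psi_0(D/\lambda_1)$. The estimators are
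\begin{equation}\label{est}
a^*=\tilde a+\hat\alpha,\qquad f^*=\Pi\big(\chi(\tilde f+\hat\phi)\big).
\end{equation}

\begin{lemma}\label{bv}
Conditionally on the pilot, every Hilbert--Schmidt map $P:\cH\to L^2$ satisfies
$$\E\|P(\hat g-g_\circ)\|_0^2\lesssim\big(\kappa+n\|\varrho\|_Z^2\big)\|P\|^2+\|P\|_{\HS}^2.$$
\end{lemma}
\begin{proof}
We have
$$\E\Lambda(g)=\langle g_\circ,g\rangle_\cH-\kappa\big(\langle\alpha_\circ,\alpha\rangle_\gamma+\langle\phi_\circ,\phi\rangle_\beta\big)+n\langle\varrho,\cL g\rangle_Z.$$
So the bias obeys $\|\E\hat g-g_\circ\|_\cH^2\lesssim\kappa+n\|\varrho\|_Z^2$. Given the design, the residuals in $\Lambda$ have bounded second moments. Hence $\operatorname{Var}\Lambda(g)\lesssim\|g\|_\cH^2$. For an orthonormal basis $(e_k)$ of $L^2$, the variance of $P\hat g$ is $\sum_k\operatorname{Var}\Lambda(P^*e_k)\lesssim\|P\|^2_{\HS}$.
\end{proof}

\section{Optimality of the estimator}
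We apply Lemma \ref{bv} to the maps $P_ag=\chi\alpha$ and $P_fg=1_K\Pi(\chi\phi)$.

\begin{lemma}\label{ops}
In both cases, uniformly in the pilot,
$$\kappa\|P_a\|^2+\|P_a\|_{\HS}^2\lesssim\lambda^{-2\gamma},\qquad\kappa\|P_f\|^2+\|P_f\|_{\HS}^2\lesssim\lambda^{-2\gamma}+\lambda_1^3/n.$$
\end{lemma}
\begin{proof}
On the unit ball of $\cH$,
\begin{equation}\label{ball}
\|\cL g\|_Z\le n^{-1/2},\qquad\|\alpha\|_\gamma\le M^{-1/2}\lambda^{\gamma+1/2},\qquad\|\alpha\|_{-1/2}\lesssim M^{-1/2}.
\end{equation}
The first two bounds hold by definition. In Case I the third follows from $\|\alpha\|_{-1/2}\lesssim\|R\alpha\|_Z$. In Case II we have $M=n/\lambda^2$, and it follows from Lemma \ref{nontrap} and the inequality $\|\alpha\|_{-1/2}\le\lambda\|\alpha\|_{-3/2}+\lambda^{-\gamma-1/2}\|\alpha\|_\gamma$. Interpolation gives $\|\alpha\|_0^2\lesssim\lambda/M$, and so $\kappa\|P_a\|^2\lesssim\lambda^{-2\gamma}$.

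Let $\psi(\xi)=\psi_0(\xi)-\psi_0(2\xi)$. For $\nu=2,4,8,\dots$ and $h=1/\nu$, put $P_\nu g=\psi(hD)(\chi\alpha)=\Op(\chi\psi)\alpha$. Take $\psi_1\in C_c^\infty(\R^2\setminus0)$ equal to $1$ on $\supp\psi$. By \eqref{ball}, Lemma \ref{calc}(ii) and Lemma \ref{elim}, the map $P_\nu$ satisfies the hypotheses of Lemma \ref{hs} for $\tilde W$ and the cutoffs $\chi_1,\psi_1$, with
$$A_0=C\Big(\frac\nu M\Big)^{1/2}\min\Big(1,\frac\lambda\nu\Big)^{\gamma+1/2},\qquad A_1=C\Big(\frac\nu n\Big)^{1/2}+\frac C{(\nu M)^{1/2}}.$$
Since $\psi_1(hD)P_\nu=P_\nu$, that lemma and \eqref{tune} give
$$\|\chi_1P_\nu\|_{\HS}^2\lesssim\Big(\frac{\nu^3}{\sqrt{Mn}}+\frac{\nu^2}M\Big)\min\Big(1,\frac\lambda\nu\Big)^{\gamma+1/2}\lesssim\lambda^{-2\gamma}\min\Big(\frac\nu\lambda,\frac\lambda\nu\Big)^2.$$
Also $\|\chi_1\psi_0(D)P_a\|^2_{\HS}\lesssim1/M$, because $\chi_1\psi_0(D)$ is Hilbert--Schmidt from $H^{-1/2}$ to $L^2$. Summing the pieces of $P_a=\chi_1\psi_0(D)P_a+\sum_\nu\chi_1P_\nu$ proves the claim for $P_a$.

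For $P_f$, Lemma \ref{elim} with $p=\chi\psi$ gives
$$\big\|\psi(D/\nu)\big(\chi\phi-Q_{\tilde u}(\chi\alpha)\big)\big\|_0\lesssim\nu^{1/2}\|\cL g\|_Z+\nu^{-1/2}\|\alpha\|_{-1/2}.$$
Sum over $\nu\le\lambda_1$, use \eqref{Qbound} with $k=0$, and bound $\psi_0(D)(\chi\phi)$ by \eqref{philow}. We obtain
\begin{equation}\label{phi}
\|\Pi(\chi\phi)\|_0\lesssim\lambda_1^{1/2}\|\cL g\|_Z+\|P_ag\|_0+\|\alpha\|_{-1/2}.
\end{equation}
Thus $\kappa\|P_f\|^2\lesssim\kappa(\lambda_1/n+\lambda/M)\lesssim\lambda_1^3/n+\lambda^{-2\gamma}$.

Let $\mathcal I:\cH\to H^{-1/2}$ be the map $g\mapsto\alpha$. Inequality \eqref{phi} means that
$$\Pi(\chi\phi)=\lambda_1^{1/2}C_1\cL g+C_2P_ag+C_3\mathcal Ig$$
with uniformly bounded linear maps $C_i$. Applying $1_K\psi_0(D/2\lambda_1)$ turns the left side into $P_fg$. This operator has norm $O(1)$ and Hilbert--Schmidt norm $O(\lambda_1)$. Hence
$$\|P_f\|_{\HS}^2\lesssim\lambda_1^3/n+\|P_a\|^2_{\HS}+\|\mathcal I\|^2_{\HS}.$$
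Finally, let $\alpha_k$, $k\in\mathbb Z^2$, be the Fourier coefficients of $\alpha$ on $[-\pi,\pi]^2$. By \eqref{ball}, the functional $g\mapsto\langle k\rangle^{-1/2}\alpha_k$ has squared norm $\lesssim M^{-1}(1+|k|/\lambda)^{-2\gamma-1}$. Summing over $k$ gives $\|\mathcal I\|^2_{\HS}\lesssim\lambda^2/M\le\lambda^{-2\gamma}$.
\end{proof}

\begin{theorem}\label{up1}
Let $\gamma\ge\beta>6$ and $L,c>0$. For $1\le m\le n$,
$$r^a_{m,n}(\cF)\lesssim\Psi^2_{m,n},\qquad r^f_{m,n}(\cF)\lesssim n^{-\frac{2\beta}{2\beta+3}}+\Psi_{m,n}^2.$$
\end{theorem}
\begin{proof}
The claim is trivial for bounded $m$. Suppose that $n\le m^{5/4}$, which is Case I. On $K$,
$$a^*-a=P_a(\hat g-g_\circ),\qquad f^*-f=P_f(\hat g-g_\circ)+(\Pi-1)(\chi f),$$
and $\|(\Pi-1)(\chi f)\|_0\lesssim\lambda_1^{-\beta}$. Since $\kappa\ge1$, Lemmas \ref{pilot}, \ref{bv} and \ref{ops} bound the two risks by constant multiples of $\lambda^{-2\gamma}$ and $\lambda^{-2\gamma}+\lambda_1^3/n+\lambda_1^{-2\beta}$. These are the stated rates.

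If $n>m^{5/4}$, keep only $n'=\lfloor m^{5/4}\rfloor$ emission observations. As $\gamma\ge\beta>6$, both $\Psi^2_{m,n'}$ and $(n')^{-2\beta/(2\beta+3)}$ are $O(m^{-\gamma/(\gamma+1)})$, which suffices.
\end{proof}

\begin{theorem}\label{up2}
Let $\gamma\ge\beta\ge\beta_0$, and let $(a_0,f_0)$ be a reference pair satisfying Stefanov's conditions. For small $\delta$,
$$r^a_{0,n}(\cU_K(\delta))\lesssim n^{-\frac\gamma{\gamma+2}},\qquad r^f_{0,n}(\cU_K(\delta))\lesssim n^{-\frac{2\beta}{2\beta+3}}+n^{-\frac\gamma{\gamma+2}}.$$
\end{theorem}
\begin{proof}
Repeat the first part of the preceding proof in Case II, where $\lambda=n^{1/(2\gamma+4)}$.
\end{proof}

For the lower bounds we impose the usual condition on the noise \cite{KT,Abh}. Gaussian errors satisfy it.\\
\textbf{Assumption on the noise (B1):} There are $I_0,v_0>0$ such that, for $|v|\le v_0$, the Kullback distance from the law of $\epsilon_1+v$ to that of $\epsilon_1$ is at most $I_0v^2$.

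We use the following consequence of Fano's method and the Varshamov--Gilbert bound \cite[Theorem 2.7 and Lemma 2.9]{Tsy}. Suppose that a class contains pairs $(a_\omega,f_\omega)$, $\omega\in\{0,1\}^N$, $N\ge8$, with two properties:
\begin{enumerate}
\item[(F1)] The Kullback distance $I_\omega$ from the law of the data under $\omega$ to the law under $\omega=0$ is at most $N/100$.
\item[(F2)] The functions to be estimated are at least $d$ apart in $L^2(K)$ whenever their indices differ in at least $N/8$ places.
\end{enumerate}
Then the minimax MISE is $\gtrsim d^2$. Below, the regression functions differ uniformly by $o(1)$, so B1 gives
$$I_\omega\le I_0\big(m\|R(a_\omega-a_0)\|_Z^2+n\|T_{a_\omega}f_\omega-T_{a_0}f_0\|_Z^2\big).$$
The hypotheses of \cite{KT,Abh} are built from bumps on small discs. We use thin curved rectangles instead, placed so that a change of $f$ almost cancels a change of $a$.

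\begin{theorem}\label{low1}
Assume B1 and $\gamma\ge\beta>6$. Let $(a_0,f_0)$ be any reference pair and let $\delta>0$. For large $n$, $0\le m\le n$ and $\bar m=\max(m,m_*)$,
$$r^a_{m,n}(\cU_K(\delta))\gtrsim\Psi^2_{\bar m,n},\qquad r^f_{m,n}(\cU_K(\delta))\gtrsim n^{-\frac{2\beta}{2\beta+3}}+\Psi^2_{\bar m,n}.$$
\end{theorem}
\begin{proof}
Over the interior of $K$, the set $\{W_0=0\}$ is a smooth surface. It has a point over every $x$, because $W_0$ is odd in $\theta$. By Sard's theorem it contains the graph of a smooth function $\theta_*(x)$ on an open set $\Omega\subset K$. Shrinking $\Omega$, choose coordinates $(y_1,y_2)$ on it, whose range contains $[0,1]^2$, with $\nabla y_1$ parallel to $\theta_*$. Put
$$u_*(x)=u_0(x,\theta_*(x))=u_0(x,-\theta_*(x))>0.$$
As a function of $\theta$, $Xy_1$ vanishes exactly at $\pm\theta_*$, and these zeros are simple. The function $u_*-u_0$ vanishes at both. Therefore
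\begin{equation}\label{div}
u_*-u_0=q_*\,Xy_1,\qquad q_*\in C^\infty(\Omega\times\Sph).
\end{equation}

Fix $0\ne\eta\in C_c^\infty(0,1)$ and a small $\tau>0$. For integers $1\le\ell\le\lambda$ let $N=\lambda\ell$, and define
$$G_\omega=\tau\lambda^{-\gamma-2}\sum_{j=0}^{\lambda-1}\sum_{k=0}^{\ell-1}\omega_{jk}\,\eta(\lambda y_1-j)\,\eta(\ell y_2-k),\qquad V_\omega=\partial_{y_1}G_\omega,\qquad\alpha_\omega=\partial_{y_1}V_\omega.$$
The hypotheses are $a_\omega=a_0+\alpha_\omega$ and $f_\omega=f_0+u_*\alpha_\omega$. The bumps are disjoint, so $|\partial_{y_1}^i\partial_{y_2}^jG_\omega|\lesssim\tau\lambda^{i-\gamma-2}\ell^j$. Each of $\alpha_\omega$, $V_\omega$ and $\partial_{y_2}V_\omega$ is a $y_1$-derivative, which gains a factor $1/\lambda$ in $H^{-1}$. By interpolation, for each $s\ge-1$,
\begin{equation}\label{bumps}
\|\alpha_\omega\|_s\lesssim\tau\lambda^{s-\gamma},\qquad\|V_\omega\|_s+\|\partial_{y_2}V_\omega\|_s\lesssim\tau\ell\lambda^{s-\gamma-1}.
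\end{equation}
So the hypotheses lie in $\cU_K(\delta)$ for small $\tau$. Each bump of $\alpha_\omega$ has squared $L^2$ norm $\asymp\tau^2\lambda^{-2\gamma}/N$. Hence (F2) holds for both $a$ and $f$, with $d\asymp\tau\lambda^{-\gamma}$.

Let $w=w_{a_\omega}$, which is bounded in $C^5$. We have $XV_\omega=\alpha_\omega Xy_1+(\partial_{y_2}V_\omega)Xy_2$. Using \eqref{diff} and \eqref{div}, and integrating by parts along lines, we get
\begin{equation}\label{ibp}
T_{a_\omega}f_\omega-T_{a_0}f_0=R_{w(u_*-u_0)}\alpha_\omega=-R_{X(wq_*)}V_\omega-R_{wq_*Xy_2}\,\partial_{y_2}V_\omega.
\end{equation}
Here $q_*$ may be cut off outside a neighbourhood of the coordinate square. Lemma \ref{basic} and \eqref{bumps} give
$$I_\omega\lesssim\tau^2\big(m\lambda^{-2\gamma-1}+n\ell^2\lambda^{-2\gamma-3}\big).$$
Choose $\lambda\asymp(\bar mn)^{1/(4\gamma+6)}$ and $\ell\asymp\lambda\sqrt{\bar m/n}$. This is compatible with $1\le\ell\le\lambda$ because $m_*\le\bar m\le n$. Then $I_\omega\lesssim\tau^2\bar m\lambda^{-2\gamma-1}\asymp\tau^2N$, so (F1) holds for small $\tau$. Both risks are therefore $\gtrsim\lambda^{-2\gamma}\asymp\Psi^2_{\bar m,n}$.

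For the remaining term, construct $\alpha_\omega$ with $\beta$ in place of $\gamma$ and $\ell=\lambda\asymp n^{1/(2\beta+3)}$, and use the pairs $(a_0,f_0+\alpha_\omega)$. Then $I_\omega\lesssim\tau^2n\lambda^{-2\beta-1}\asymp\tau^2N$ and $d\asymp\tau\lambda^{-\beta}$.
\end{proof}

The next theorem is a quantitative form of the radial non-uniqueness found in \cite{Ste}.

\begin{theorem}\label{low2}
Assume B1 and $\gamma\ge\beta>6$. Let $(a_0,f_0)$ be a reference pair of radial functions and let $\delta>0$. For large $m$ and every $n$, both $r^a_{m,n}(\cU_{\bar B}(\delta))$ and $r^f_{m,n}(\cU_{\bar B}(\delta))$ are $\gtrsim m^{-\gamma/(\gamma+1)}$.
\end{theorem}
\begin{proof}
Choose $0<r_0<r_1<1$ so that a sector of the annulus $r_0\le|x|\le r_1$ lies in $K$. Put $y_1=(|x|-r_0)/(r_1-r_0)$ and $\theta_*=x/|x|$. By reflection symmetry $W_0(x,\theta_*)=0$. So \eqref{div} holds near the whole annulus, with $u_*$ radial and positive. Define $G_\omega,V_\omega,\alpha_\omega$ as before, but without the factor depending on $y_2$, so that $N=\lambda$. With $a_\omega=a_0+\alpha_\omega$ and $w=w_{a_\omega}$, formula \eqref{ibp} becomes
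\begin{equation}\label{radial}
T_{a_0}f_0-T_{a_\omega}(f_0+u_*\alpha_\omega)=R_{X(wq_*)}V_\omega.
\end{equation}
We remove this error exactly, by a small radial correction of the source.

Fix an integer $k\ge\gamma$, and let $\mathcal X^s$ be the radial elements of $H^s_{\bar B}$, for $s=0$ and $s=k$. If $a$ is smooth and $a,v$ are radial, then $T_av$ is independent of $\theta$, even in its second variable, and supported in $[-1,1]$. Its Fourier transform is even and entire of exponential type at most one. By \eqref{slice}, \eqref{Qbound} and the Paley--Wiener theorem, $Q_{w_a}$ maps $\mathcal X^s$ to itself. By \eqref{radial}, also $Q_{X(wq_*)}V_\omega\in\mathcal X^k$.

The operators $Q_{w_{ta_0}}$, $0\le t\le1$, form a norm continuous family on $\mathcal X^s$, starting at the identity. Up to a smoothing term, each is an elliptic pseudodifferential operator of order zero, so it has closed range. Each is injective by Lemma \ref{basic}. The index is constant along the family, so $Q_{w_{a_0}}$ is invertible on $\mathcal X^0$ and on $\mathcal X^k$. Its inverse is then bounded in $\|\cdot\|_{k,\lambda}$, uniformly in $\lambda$.

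Derivatives of order $i$ of $w-w_{a_0}$ are $O(\lambda^{i-\gamma})$. Those of $X(wq_*)=w(a_\omega q_*+Xq_*)$ are $O(1+\lambda^{i-\gamma})$. By \eqref{Qbound}, in the norm $\|\cdot\|_{k,\lambda}$ we have $Q_w-Q_{w_{a_0}}=O(\lambda^{2-\gamma})$ and $Q_{X(wq_*)}=O(1)$. For large $\lambda$, a Neumann series therefore gives $\phi_\omega\in\mathcal X^k$ with
$$Q_w\phi_\omega=Q_{X(wq_*)}V_\omega,\qquad\|\phi_\omega\|_{k,\lambda}\lesssim\|V_\omega\|_{k,\lambda}\lesssim\tau\lambda^{-\gamma-1}.$$
All functions involved are real, so \eqref{slice} shows that $T_{a_\omega}\phi_\omega=R_{X(wq_*)}V_\omega$.

Put $f_\omega=f_0+u_*\alpha_\omega+\phi_\omega$. Then $T_{a_\omega}f_\omega=T_{a_0}f_0$ for every $\omega$. Moreover $\|\phi_\omega\|_\beta\lesssim\tau/\lambda$ and $\|\phi_\omega\|_0\lesssim\tau\lambda^{-\gamma-1}$. So for small $\tau$ and large $\lambda$ the pairs lie in $\cU_{\bar B}(\delta)$, and (F2) holds for $a$ and $f$ with $d\asymp\tau\lambda^{-\gamma}$. Only the transmission sample contributes to $I_\omega$, and $I_\omega\lesssim\tau^2m\lambda^{-2\gamma-1}$. The choice $\lambda\asymp m^{1/(2\gamma+2)}$ gives (F1) for small $\tau$.
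\end{proof}

\begin{corollary}\label{main}
Assume B1 and $\gamma\ge\beta>6$. The relations
$$r^a_{m,n}\asymp\Psi^2_{m,n},\qquad r^f_{m,n}\asymp n^{-\frac{2\beta}{2\beta+3}}+\Psi^2_{m,n}$$
hold for large $m$ in each of the following situations:
\begin{enumerate}
\item[(a)] over $\cF$, for any $L>0$, any sufficiently small $c>0$, and all $n\ge m$;
\item[(b)] over $\cU_{\bar B}(\delta)$, for any radial reference pair, small $\delta$, and all $n\ge m$;
\item[(c)] over $\cU_K(\delta)$ and $\cU_{\bar B}(\delta)$, for any reference pair, small $\delta$, and $m_*\le m\le n$.
\end{enumerate}
If $\beta\ge\beta_0$ and the reference pair satisfies Stefanov's conditions, then for small $\delta$, large $n$ and $0\le m\le m_*$,
$$r^a_{m,n}(\cU_K(\delta))\asymp n^{-\frac\gamma{\gamma+2}},\qquad r^f_{m,n}(\cU_K(\delta))\asymp n^{-\frac{2\beta}{2\beta+3}}+n^{-\frac\gamma{\gamma+2}}.$$
\end{corollary}
\begin{proof}
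The upper bounds are Theorems \ref{up1} and \ref{up2}. The lower bounds in (b), (c) and the last statement follow from Theorems \ref{low1} and \ref{low2}, since $\Psi^2_{m,n}\asymp\Psi^2_{\bar m,n}+m^{-\gamma/(\gamma+1)}$ and $\Psi^2_{m_*,n}=2n^{-\gamma/(\gamma+2)}$. For (a), take $a_0=0$ and a smooth radial $f_0\ge0$ supported in $\bar B$, positive on $K$, with $\|f_0\|_\beta<L$. By Proposition \ref{generic} this is a reference pair, and $\cU_{\bar B}(\delta)\subset\cF$ for small $c$ and $\delta$.
\end{proof}

\begin{remark}
An estimator of $a$ that uses only the transmission sample has maximal risk $\gtrsim m^{-2\gamma/(2\gamma+3)}$ over each of these classes. To see this, use the pairs $(a_0+\alpha_\omega,f_0)$ with $\ell=\lambda\asymp m^{1/(2\gamma+3)}$ in the proof of Theorem \ref{low1}. For $m\ge m_*$, the estimator \eqref{est} improves on this by the factor $(m/n)^{\gamma/(2\gamma+3)}$.
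\end{remark}

\begin{remark}
The thresholds $\beta>6$ and $\beta\ge\beta_0$ come from the method, and the estimator uses knowledge of the class. We have not treated Poisson counts, the error up to the boundary of $B$, or the exact local rate for $m<m_*$ at non-radial pairs that violate Stefanov's conditions. For the last of these, Theorems \ref{up1} and \ref{low1} give an upper and a lower bound.
\end{remark}

\end{document}
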